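\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\agn}{\varepsilon_{\rm agn}}
\newcommand{\uc}{\varepsilon_{\rm uc}}
\newcommand{\erm}{\varepsilon_{\rm erm}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title[Direct Sums of Learning Problems]{A note on direct sums of learning problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We answer the direct sum questions of Hanneke, Moran and Waknine on learning curves and list sizes. We first determine the agnostic learning curve of every multiclass problem up to absolute constants. We then determine the realizable, agnostic and uniform convergence curves of an arbitrary direct sum, again up to absolute constants. Finally, we show that the list size needed for learning is always multiplicative, whereas the list size needed for sample compression can be as small as the maximum over the factors.
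\end{abstract}

\maketitle

\section{Introduction}

The PAC model goes back to Valiant \cite{Val} and to Vapnik and Chervonenkis \cite{VC}, and it was extended to more than two labels by Natarajan \cite{Nat}. It measures the difficulty of a task by a learning curve, the smallest error that can be guaranteed from $n$ examples. We recall the definitions in Subsection~\ref{classical}.

Suppose that a learner faces $r$ tasks at once, and that a prediction counts as correct only when all $r$ answers are correct. This is the \emph{direct sum} of the tasks. The exact-match loss of multi-label classification is a familiar case. Hanneke, Moran and Waknine \cite{HMW1,HMW2} posed the open problem of relating the cost of a direct sum to the cost of its factors. They asked:
\begin{enumerate}[(Q1)]
\item In the realizable case, the union bound shows that the error grows by a factor of at most $r$. Can this be improved for some classes, either for arbitrary distributions or for a fixed marginal?
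\item How does the agnostic learning curve scale with $r$?
\item How does the rate of uniform convergence scale with $r$?
\item What is the least list size with which a direct sum can be learned, or compressed, in terms of the list sizes of its factors?
\end{enumerate}

The closest earlier work is that of More, Das and Gupta \cite{MDG}, who showed by an example that the agnostic rate of one task does not determine the agnostic rate of the direct sum. Related questions in other models are studied in \cite{HMS,Sur}. For a single multiclass problem, Pabbaraju \cite{Pab2} recently found the realizable curve up to constants. For the agnostic curve, the best general upper bounds known to us \cite{CEH,Pab2,LHJG} exceed the lower bounds by logarithmic factors.

These factors matter here. We will see that the agnostic curve of a direct sum of binary tasks grows like $\sqrt r$, while its uniform convergence curve often grows like $\sqrt{r\log r}$. We therefore begin by removing the logarithms in the single-task case. This result and the construction for list compression are the main technical contributions of the paper.

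\subsection{Preliminaries: Classical Learning Curves}
\label{classical}

Domains $\X$ and label sets $\Y$ are countable, and $|\Y|\ge2$. An \emph{example} is an element of $\X\times\Y$. We identify a predictor $f:\X\to\Y$ with its graph. Thus, for a distribution $P$ on examples, $P(f)$ is the probability that $f$ is correct, and $L_P(f)=1-P(f)$ is its error. A \emph{list of width $\ell$} is a set of examples with at most $\ell$ labels above each point of $\X$.

A \emph{class} is a nonempty set $H\subset\Y^\X$ of \emph{concepts}. The distribution $P$ is \emph{realizable} if $P(h)=1$ for some $h\in H$. For $n\ge1$ and $S\sim P^n$, with empirical error $L_S$, we set
\begin{align*}
\eps(n|H)&=\inf_{\A}\ \sup_{P\text{ realizable}}\E L_P(\A(S)),\\
\agn(n|H)&=\inf_{\A}\ \sup_P\Big(\E L_P(\A(S))-\inf_{h\in H}L_P(h)\Big),\\
\uc(n|H)&=\sup_P\ \E\sup_{h\in H}|L_P(h)-L_S(h)|,\\
\erm(n|H)&=\sup_{P\text{ realizable}}\E\sup\{L_P(h):h\in H,\ L_S(h)=0\}.
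\end{align*}
The learners $\A$ may be randomized and improper. The last curve is that of the worst empirical risk minimizer. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which do not depend on the classes, on $r$ or on $n$. We write $[k]=\{1,\dots,k\}$.

A \emph{line} of $W\subset\Y^m$ in direction $i$ is an equivalence class of vectors of $W$ that agree outside coordinate $i$. A \emph{pseudo-cube} is a nonempty finite $W$ all of whose lines have at least two elements. The \emph{DS dimension} $d(H)$ is the supremum of the $m$ for which the restriction of $H$ to some $m$ points contains a pseudo-cube \cite{DS}. The \emph{Natarajan dimension} $\nu(H)$ is defined in the same way with products of two-element sets, so that $\nu(H)\le d(H)$. The \emph{graph dimension} $G(H)$ is the VC dimension of $H$ as a family of sets of examples.

A \emph{leave-one-out error} of $\A$ on $(z_1,\dots,z_m)$ is an index $i$ such that $z_i\notin\A((z_t)_{t\ne i})$. We will use the following known results.

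\begin{theorem}
\label{known}
For every class $H$ the following statements hold.
\begin{enumerate}[(a)]
\item \cite{Pab2,DS} Some learner makes at most $d(H)$ leave-one-out errors on every sample contained in a concept of $H$.
\item \cite{BCDMY} For every list $\Lambda$ of width $\ell\ge2$, some learner makes at most $c_0\nu(H)\log_2\ell$ leave-one-out errors on every sample contained both in $\Lambda$ and in a concept of $H$. Here $c_0\ge1$ is an absolute constant.
\item \cite{DSBS,DGL} $\agn(n|H)\gtrsim\min\{1,\sqrt{\nu(H)/n}\}$.
\item \cite{DL} $\uc(n|H)\asymp\min\{1,\sqrt{(1+G(H))/n}\}$.
\end{enumerate}
\end{theorem}

The learners in (a) and (b) are one-inclusion algorithms. They are deterministic and depend only on the set of examples they receive. We extend them arbitrarily to all finite sets of examples.

\begin{remark}
Suppose that such a learner makes at most $D$ leave-one-out errors on every sample contained in a set $B$. Exchangeability of $m+1$ examples gives, for every $P$ and $S\sim P^m$,
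\begin{equation}
\label{loo}
\E\,P\big(B\setminus\A(S\cap B)\big)\le\frac D{m+1}.
\end{equation}
We will also use the following consequence of Jensen's inequality:
\begin{equation}
\label{max}
\E e^{\xi_i}\le1\ \text{ for all } i\in[N]\quad\Longrightarrow\quad\E\max_i\xi_i\le\ln N .
\end{equation}
\end{remark}

\subsection{Overview of our results}

Section~\ref{sums} introduces direct sums and estimates their dimensions. It also isolates the degenerate classes, which we call rigid, in which a single example always identifies the concept. In Section~\ref{single} we prove that
\[
\agn(n|H)\asymp\min\Big\{1,\sqrt{\nu(H)/n}+d(H)/n\Big\}.
\]
Section~\ref{curves} answers (Q1)--(Q3). For the direct sum $C^r$ of $r$ copies of a class that is not rigid, the results read
\begin{align*}
\eps(n|C^r)&\asymp\min\{1,\ r\,\eps(n|C)\},\\
\agn(n|C^r)&\asymp\min\{1,\ \sqrt r\,\agn(n|C)+r\,\eps(n|C)\},\\
\uc(n|C^r)&\asymp\min\{1,\ \sqrt{N/n}\},
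\end{align*}
where $N$ is the least $m$ with $\erm(m|C)\le1/(4r)$. For fixed marginals we obtain an exact formula. Section~\ref{lists} answers (Q4).

\section{Introduction to Direct Sums}
\label{sums}

\subsection{Direct sums and rigid classes}

\begin{definition}
The direct sum $C_1\otimes\dots\otimes C_r$ of classes $C_i\subset\Y_i^{\X_i}$ is the class of all maps
\[
(x_1,\dots,x_r)\mapsto(c_1(x_1),\dots,c_r(x_r)),\qquad c_i\in C_i .
\]
When all the factors equal $C$, it is denoted by $C^r$.
\end{definition}

An example for a direct sum is a tuple of $r$ examples. Its coordinates need not be independent under $P$.

\begin{definition}
A class is {\em rigid} if any two distinct concepts in it disagree at every point.
\end{definition}

\begin{remark}
\label{rigid}
A rigid class has $\eps(n|H)=0$ and $d(H)\le1$. A direct sum of rigid classes is rigid. A rigid binary class is a single concept or a pair of complementary concepts.
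\end{remark}

\subsection{Dimensions of a direct sum}

We call a pseudo-cube in a restriction of $H$ \emph{anchored} if it is realized by concepts that all contain one common example, the \emph{anchor}. Fixing one coordinate of a pseudo-cube of dimension $m$ gives an anchored pseudo-cube of dimension $m-1$. Moreover, a class is not rigid exactly when it has an anchored pseudo-cube of dimension one.

Since $\max\{1,m-1\}\ge m/2$, requiring an anchor lowers the DS dimension of a class that is not rigid by a factor of at most two. The same holds for the Natarajan dimension. Inequalities close to the following ones, for $\nu$ and for the lower bound on $d$, appear in \cite{HMW2}.

\begin{theorem}
\label{dims}
Let $C=C_1\otimes\dots\otimes C_r$, and let $I$ be the set of indices of the factors that are not rigid. If $I\neq\emptyset$, then $C$ is not rigid, and
\[
\nu(C)\asymp\sum_{i\in I}\nu(C_i),\qquad d(C)\asymp\sum_{i\in I}d(C_i).
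\]
\end{theorem}

\begin{proof}
For $i\in I$ take a pseudo-cube $W_i$ on points $x_{i,1},\dots,x_{i,m_i}$ with anchor $(a_i,b_i)$. For $i\notin I$ fix a concept and an example $(a_i,b_i)$ in it. Consider the points
\[
(a_1,\dots,a_{i-1},x_{i,t},a_{i+1},\dots,a_r),\qquad i\in I,\quad t\in[m_i].
\]
On these points $C$ realizes a copy of $\prod_{i\in I}W_i$. This is an anchored pseudo-cube of dimension $\sum m_i$, and it is a product of two-element sets if each $W_i$ is. This proves both lower bounds, and also that $C$ is not rigid.

For the upper bounds, we merge all the rigid factors into one, whose dimensions are at most $1$ by Remark~\ref{rigid}. It then suffices to show that, for arbitrary factors,
\[
\nu(C)\le\sum_i\nu(C_i),\qquad d(C)\le2\sum_id(C_i).
\]
Suppose that $C$ realizes a product of two-element sets on some points. Assign each point to a coordinate in which its two labels differ. Then $C_i$ realizes a product of two-element sets on the $i$th coordinates of the points assigned to $i$. This gives the first inequality.

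Running the learners of Theorem~\ref{known}(a) coordinatewise makes at most $\sum d(C_i)$ leave-one-out errors. On the other hand, a deterministic learner predicts the missing label correctly for at most one member of each line. Its average number of leave-one-out errors on a pseudo-cube of dimension $m$ is therefore at least $m/2$. This gives the second inequality.
\end{proof}

\section{The learning curves in the single-task case}
\label{single}

In this section we fix a class $H$ and write $d=d(H)$ and $\nu=\nu(H)$. Until Theorem~\ref{singlethm} we assume that $1\le\nu\le d<\infty$.

We follow the plan of Cohen et al.\ \cite{CEH}: reduce the labels to a list by multiplicative weights, and then learn inside the list. Running a realizable learner on many versions of a sample is an idea of \cite{HKLM}. Two further ingredients remove the logarithms. The first is a recursion with very large multiplicative updates, which moves the logarithmic cost from the error into the width of the list. The second is a chaining argument that works with one-sided approximations.

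\begin{theorem}
\label{listthm}
From $4d\,2^J$ examples one can compute lists $\Lambda_1,\dots,\Lambda_J$, with $\Lambda_j$ of width $2^{11j}$, such that for every $P$ and every $h\in H$,
\[
\E P(h\setminus\Lambda_j)\le4\cdot2^{-j}.
\]
\end{theorem}

\begin{proof}
Let $\Lambda_0=\emptyset$. To construct $\Lambda_j$, put $\alpha=2^{-j}$ and $m=d\,2^j$, and draw fresh examples $z_1,\dots,z_m$ and $z'_1,\dots,z'_m$. All the levels together use at most $4d\,2^J$ examples.

Let $\A$ be the learner of Theorem~\ref{known}(a). Each $T\subset[m]$ defines an expert $f_T=\A((z_i)_{i\in T})$, with initial weight $\alpha^{|T|}$. The total weight is $(1+\alpha)^m$. For $t=1,\dots,m$ we proceed as follows.
\begin{itemize}
\item Let $\Gamma_t$ be the set of examples $z$ such that the experts containing $z$ carry at least a fraction $\alpha^9$ of the current weight.
\item If $z'_t\notin\Gamma_t$, multiply by $\alpha^{-8}$ the weight of every expert containing $z'_t$.
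\end{itemize}
Let $\Gamma$ be the set of examples that lie in at least half of the $\Gamma_t$, and set $\Lambda_j=\Lambda_{j-1}\cup\Gamma$. Each $\Gamma_t$ has width $\alpha^{-9}$, so $\Gamma$ has width $2\alpha^{-9}$. Hence $\Lambda_j$ has width $4\cdot2^{9j}\le2^{11j}$.

Each step multiplies the total weight by at most $1+\alpha$. If the expert $T$ is updated $M_T$ times, then
\[
\alpha^{|T|-8M_T}\le(1+\alpha)^{2m}\le e^{2\alpha m}.
\]
Since $\ln(1/\alpha)\ge\ln2$, it follows that
\begin{equation}
\label{updates}
8M_T\le|T|+3\alpha m .
\end{equation}

Now fix $P$ and $h$, and let $\eta_j=\E P(h\setminus\Lambda_j)$. Take
\[
B=h\setminus\Lambda_{j-1},\qquad T=\{i:z_i\in B\}.
\]
Then $\E|T|=m\eta_{j-1}$, and $\E P(B\setminus f_T)\le\alpha$ by \eqref{loo}. The example $z'_t$ is independent of $(f_T,\Gamma_t)$, so
\[
\E P(f_T\setminus\Gamma)\le\frac2m\sum_{t=1}^m\E P(f_T\setminus\Gamma_t)=\frac{2\,\E M_T}m\le\frac{\eta_{j-1}}4+\alpha ,
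\]
where the last step uses \eqref{updates}. Since $h\setminus\Lambda_j\subset(B\setminus f_T)\cup(f_T\setminus\Gamma)$, we obtain
\[
\eta_j\le2\cdot2^{-j}+\eta_{j-1}/4 .
\]
As $\eta_0\le1$, the claim follows by induction.
\end{proof}

We next replace each list by a finite family of predictors whose size is controlled by $\nu$ alone. The tools are the minimax construction of \cite{DMY} and the compression argument of \cite{LW}.

\begin{theorem}
\label{coverthm}
From $4d\,2^J+2\nu4^J$ examples one can compute nonempty finite families of predictors $\F_1,\dots,\F_J$, with $\ln|\F_j|\lesssim\nu j^3$, such that for every $P$ and every $h\in H$,
\[
\E\min_{f\in\F_j}P(h\setminus f)\lesssim2^{-j}.
\]
\end{theorem}

\begin{proof}
Compute the lists of Theorem~\ref{listthm} and condition on them. For each $j$ draw a fresh sample $S$ of size $m=\nu4^j$. Let $\A_j$ be the learner of Theorem~\ref{known}(b) for $\Lambda_j$, and put $u=\lceil33c_0\nu j\rceil$.

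Let $\iota$ range over the sequences of $18j$ subsets of $[m]$, each of size at most $u$. Let $f_\iota$ be the plurality vote of the outputs of $\A_j$ on the corresponding subsamples, with a fixed rule for ties. These predictors form $\F_j$. The number $N$ of sequences $\iota$ satisfies
\[
\ln N\le18j\,u\ln\big(e(1+m/u)\big)\lesssim\nu j^3 ,
\]
and each $f_\iota$ depends on at most $s=18ju$ examples.

Fix $P$ and $h$, and let $B=h\cap\Lambda_j$. Apply \eqref{loo} to any distribution on $S\cap B$. It shows that, on some subsample of size at most $u$, the output of $\A_j$ has error at most $1/3$ under that distribution. By the minimax theorem, there is a distribution on such subsamples under which each example of $S\cap B$ is misclassified with probability at most $1/3$. By Hoeffding's inequality, the vote of $18j$ independent draws misclassifies each such example with probability at most $e^{-j}$.

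Let $X_\iota$ count the terms of $S$ that lie in $B\setminus f_\iota$. We have shown that $X_{\iota^*}\le2^{-j}m$ for some $\iota^*$ depending on $S$. This is also trivially true if $S\cap B$ is empty.

Put $p_\iota=P(B\setminus f_\iota)$. For fixed $\iota$, condition on the examples used by $f_\iota$. Each of the remaining examples, of which there are at least $m-s$, lies in $B\setminus f_\iota$ independently with probability $p_\iota$. Since $1-e^{-1}\ge1/2$, this gives
\[
\E\exp\big((m-s)p_\iota/2-X_\iota\big)\le1 .
\]
By \eqref{max} we obtain $m\,\E p_{\iota^*}\le s+2\cdot2^{-j}m+2\ln N$, and therefore
\[
\E p_{\iota^*}\lesssim2^{-j}+j^34^{-j}\lesssim2^{-j}.
\]
Finally, $P(h\setminus f_{\iota^*})\le P(h\setminus\Lambda_j)+p_{\iota^*}$, and Theorem~\ref{listthm} completes the proof.
\end{proof}

These approximations are one-sided: nothing is known about $f$ where $h$ is wrong. Consecutive approximations may thus be far apart, and ordinary chaining does not apply. However, a one-sided approximation that is far from $h$ must be more accurate than $h$, and we can stop the chain when this happens. For chaining with empirical penalties in the usual two-sided setting, see \cite{AB}.

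\begin{theorem}
\label{singlethm}
For every class $H$ and every $n\ge1$,
\[
\agn(n|H)\asymp\min\Big\{1,\sqrt{\frac\nu n}+\frac dn\Big\}.
\]
If $H$ is not rigid, then also $\eps(n|H)\asymp\min\{1,d/n\}$.
\end{theorem}

\begin{proof}
We start with the realizable statement, which is essentially that of \cite{Pab2}. The upper bound is Theorem~\ref{known}(a) together with \eqref{loo}. For the lower bound, take an anchored pseudo-cube of dimension $m\ge1$. Give each of its points mass $p=\min\{1/m,1/(2n)\}$, and put the remaining mass on the anchor. Choose the target uniformly from the pseudo-cube.

With probability $mp(1-p)^n\ge mp/2$, the test point is one of the $m$ points and is absent from the sample. Given all the other labels, its label is then uniform on a line, so the learner errs with probability at least $1/2$. Hence $\eps(n|H)\ge\min\{1,m/n\}/8$, as required.

The agnostic lower bound follows from Theorem~\ref{known}(c) and $\agn\ge\eps$. For a rigid class (c) suffices, since $d=\nu\le1$.

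We turn to the agnostic upper bound, for which we may assume $1\le\nu\le d<\infty$. Let $J$ be the largest integer such that $16d\,2^J\le n$ and $8\nu4^J\le n$. Then
\begin{equation}
\label{J}
2^{-J}\lesssim\sqrt{\nu/n}+d/n ,
\end{equation}
so there is nothing to prove if $J<1$. Otherwise, we compute the families of Theorem~\ref{coverthm} from at most $n/2$ examples. Let $\widehat P$ be the empirical distribution of the remaining $n'\ge n/2$ examples. Put
\[
\lambda_j=2^{j/2}\sqrt{\nu/n},\qquad j\in[J],
\]
and note that $\lambda_j\le1/2$.

A \emph{chain} is a sequence $\gamma=(f_1,\dots,f_t)$ with $t\in[J]$ and $f_j\in\F_j$. We set $f_0=\emptyset$ and $\F_0=\{\emptyset\}$. The score of the chain is
\[
\Phi(\gamma)=\widehat P(f_t)-\sum_{j=1}^t\lambda_j\widehat P(f_j\triangle f_{j-1}).
\]
The learner outputs the last predictor $\hat f$ of a chain of maximal score. To analyze it, we condition on the families.

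We first show that the scores do not overestimate the accuracies by much. For $Z_j=1_{f_j}-1_{f_{j-1}}$ we have
\[
\Phi(\gamma)-P(f_t)=\sum_{j=1}^t\Delta_j(Z_j),\qquad\Delta_j(Z)=\widehat P(Z-\lambda_jZ^2)-P(Z),
\]
where $P(Z)$ denotes the mean of $Z$. The inequality $e^{w-w^2}\le1+w$, valid for $|w|\le1/2$, gives for every fixed $Z$ with $|Z|\le1$
\[
\E e^{\lambda_jn'\Delta_j(Z)}\le\big(1+\lambda_jP(Z)\big)^{n'}e^{-\lambda_jn'P(Z)}\le1 .
\]
We apply \eqref{max} at each level, including $Z=0$ to account for chains that have already ended. This yields
\begin{equation}
\label{over}
\begin{split}
\E\max_\gamma\big(\Phi(\gamma)-P(f_t)\big)&\le\sum_{j=1}^J\frac{\ln(1+|\F_j||\F_{j-1}|)}{\lambda_jn'}\\
&\lesssim\sqrt{\frac\nu n}\,\sum_{j\ge1}j^32^{-j/2}\lesssim\sqrt{\frac\nu n}.
\end{split}
\end{equation}

We now exhibit a chain with a high score. Fix $h\in H$. For $0\le j\le J$ let $f_j\in\F_j$ minimize $P(h\setminus f_j)$, and put
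\[
\delta_j=P(h\setminus f_j),\qquad\sigma_j=P(f_j)-P(h).
\]
Then $\sigma_0\le0$, $\sigma_j\ge-\delta_j$ and $P(f_j\triangle h)=2\delta_j+\sigma_j$. Let $t$ be the first index with $\sigma_t>0$, or $t=J$ if there is none. Write $\sigma^+=\max\{\sigma,0\}$. For $j\in[t]$ the triangle inequality gives
\[
P(f_j\triangle f_{j-1})\le2\delta_j+2\delta_{j-1}+\sigma_j^+ ,
\]
and $\sigma_j^+=0$ for $j<t$. Moreover, $\sigma_t-\lambda_t\sigma_t^+\ge-\delta_J$. Indeed, the left side is positive if $\sigma_t>0$, and otherwise $t=J$.

The chain $\gamma^*=(f_1,\dots,f_t)$ does not depend on $\widehat P$. Hence
\begin{equation}
\label{under}
\E\Phi(\gamma^*)\ge P(h)-\delta_J-2\sum_{j=1}^J\lambda_j(\delta_j+\delta_{j-1}).
\end{equation}
We combine \eqref{over} and \eqref{under} and average over the families. Since $\delta_0\le1$ and $\E\delta_j\lesssim2^{-j}$, we obtain
\[
\E L_P(\hat f)-L_P(h)\lesssim\sqrt{\frac\nu n}+2^{-J}+\sqrt{\frac\nu n}\,\sum_{j\ge1}2^{-j/2}.
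\]
The learner depends on neither $P$ nor $h$, so \eqref{J} completes the proof.
\end{proof}

\section{The learning curves in the direct sum case}
\label{curves}

Throughout this section $C=C_1\otimes\dots\otimes C_r$.

\subsection{Direct Sum Theorem}

We can now answer (Q2) and the distribution-free part of (Q1).

\begin{theorem}
\label{main}
Let $I$ be the set of indices of the factors that are not rigid. For every $n\ge1$,
\[
\eps(n|C)\asymp\min\Big\{1,\sum_{i=1}^r\eps(n|C_i)\Big\}.
\]
If $I\ne\emptyset$, then
\[
\agn(n|C)\asymp\min\Big\{1,\Big(\sum_{i\in I}\agn(n|C_i)^2\Big)^{1/2}+\sum_{i\in I}\eps(n|C_i)\Big\}.
\]
If $I=\emptyset$ and $|C|\ge2$, then $\agn(n|C)\asymp n^{-1/2}$ for every $r$.
\end{theorem}

\begin{proof}
The case $I=\emptyset$ follows from Remark~\ref{rigid} and Theorem~\ref{singlethm}. Otherwise, write $d_i=d(C_i)$ and $\nu_i=\nu(C_i)$, and put
\[
a=\Big(\sum_{i\in I}\frac{\nu_i}n\Big)^{1/2},\qquad b=\sum_{i\in I}\frac{d_i}n .
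\]
By Theorems~\ref{dims} and~\ref{singlethm},
\[
\eps(n|C)\asymp\min\{1,b\},\qquad\agn(n|C)\asymp\min\{1,a+b\}.
\]
If $d_i>n$ for some $i\in I$, both sides of both claims are of order one. Otherwise, for $i\in I$ we have
\[
\eps(n|C_i)\asymp d_i/n,\qquad\agn(n|C_i)\asymp\sqrt{\nu_i/n}+d_i/n .
\]
Thus $\sum_i\eps(n|C_i)\asymp b$, while
\[
a\lesssim\Big(\sum_{i\in I}\agn(n|C_i)^2\Big)^{1/2}\lesssim a+b .
\]
Both claims follow.
\end{proof}

For binary classes $d$ and $\nu$ both equal the VC dimension, and the formula simplifies.

\begin{corollary}
\label{binary}
Let $H$ be a binary class that is not a pair of complementary concepts. Then
\[
\agn(n|H^r)\asymp\min\{1,\sqrt r\,\agn(n|H)\}.
\]
\end{corollary}

\begin{remark}
Among binary classes, complementary pairs are therefore the only possible source of a separation like that of \cite{MDG}. With more labels, the linear term in Theorem~\ref{main} cannot be dropped. For every $m\ge2$ there is a pseudo-cube $H$ of dimension $m$ with $\nu(H)=1$ \cite{BCDMY}. For this class, $\agn(m^2|H^r)\asymp r/m$ for all $r\le m$.
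\end{remark}

\subsection{Fixed marginals}

For a distribution $Q$ on $\X$, define $\eps(n|Q,H)$ like $\eps(n|H)$, but using only the realizable distributions with marginal $Q$.

\begin{theorem}
For $Q=Q_1\times\dots\times Q_r$ we have
\[
1-\eps(n|Q,C)=\prod_{i=1}^r\big(1-\eps(n|Q_i,C_i)\big).
\]
\end{theorem}

\begin{proof}
Running independent learners on the coordinates shows that the left side is at least the right side.

For the converse, consider any class $H$ and marginal $Q$. Describe a learner by the probabilities $a(y|S,x)$ with which it predicts $y$ at $x$ after seeing $S$. Allowing $\sum_ya(y|S,x)\le1$ does not change the optimal accuracy, and it makes the set of these arrays convex and compact in the product topology. For each target concept the expected accuracy is affine in $a$, and it is continuous by dominated convergence. The minimax theorem \cite{Fan} gives
\[
1-\eps(n|Q,H)=\inf_\pi\beta(\pi),
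\]
where $\pi$ ranges over the finitely supported priors on $H$, and
\[
\beta(\pi)=\E_{(\mathbf x,x)\sim Q^{n+1}}\sum_{\mathbf y\in\Y^n}\max_{y\in\Y}\pi\{h:h(\mathbf x)=\mathbf y,\ h(x)=y\}
\]
is the Bayes accuracy. For a product marginal and a product prior, the expectation, the sum and the maximum all factor. Hence $\beta(\pi_1\times\dots\times\pi_r)=\prod_i\beta(\pi_i)$. Taking infima completes the proof.
\end{proof}

In particular, the error is at least $(1-e^{-1})\min\{1,\sum_i\eps(n|Q_i,C_i)\}$. The answer to both parts of (Q1) is thus negative.

\subsection{Uniform convergence}

The uniform convergence curve of a direct sum is governed by the curves $\erm$ of its factors.

\begin{theorem}
\label{ucthm}
Let $N$ be the least $m\ge1$ such that $\sum_i\erm(m|C_i)\le1/4$, with $N=\infty$ if there is none. Then $1+G(C)\asymp N$, and
\[
\uc(n|C)\asymp\min\{1,\sqrt{N/n}\}.
\]
\end{theorem}

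\begin{proof}
Let $P$ be uniform on a finite set $E$ of examples shattered by $C$. Then $P$ is realizable, and so are its coordinate distributions $P_i$. Let $1\le m\le|E|/2$. For each sample of size $m$, some $c\in C$ contains exactly those examples of $E$ that occur in the sample. Each factor $c_i$ of $c$ is consistent with the $i$th coordinate of the sample, and
\[
1/2\le L_P(c)\le\sum_iL_{P_i}(c_i).
\]
Hence $\sum_i\erm(m|C_i)\ge1/2$. This shows that $G(C)\le2N$.

Conversely, let $1\le m<N$. Choose realizable distributions $P_i$ such that $\sum_i\E w_i>1/4$, where $w_i$ is the supremum of the errors of the concepts of $C_i$ consistent with a sample from $P_i^m$. Under $P_1\times\dots\times P_r$ the $w_i$ are independent, and the corresponding supremum for $C$ is $1-\prod_i(1-w_i)$. Therefore
\[
\uc(m|C)\ge1-\prod_i(1-\E w_i)\ge1-e^{-1/4}.
\]
Theorem~\ref{known}(d) now gives $m\lesssim1+G(C)$. This proves the first claim, and the second follows from Theorem~\ref{known}(d).
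\end{proof}

\begin{remark}
The \emph{star number} of a binary class is the supremum of the $m$ for which there are points $x_1,\dots,x_m$ and concepts $h_0,\dots,h_m$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. Let $H$ be a binary class of finite VC dimension with at least three concepts. Hanneke \cite{Han} showed that $\erm(m|H)$ is of order $1/m$ if the star number is finite, and of order $\log(2m)/m$ otherwise, with constants depending on $H$.

By Theorem~\ref{ucthm}, $\uc(n|H^r)$ is then of order
\[
\min\{1,\sqrt{r/n}\}\qquad\text{or}\qquad\min\{1,\sqrt{r\log(2r)/n}\},
\]
respectively. Thresholds are of the first kind, and indicators of points in an infinite domain are of the second. The logarithm is the one familiar from $r$-fold unions \cite{EA}. By Corollary~\ref{binary}, an optimal agnostic learner avoids it.
\end{remark}

\section{The list size in the direct sum case}
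\label{lists}

\subsection{List learning and list compression}

Let $K(H)$ be the least $k$ such that $H$ is PAC learnable by a learner that outputs lists of width $k$. Charikar and Pabbaraju \cite{CP} proved the following characterization: $K(H)\ge q$ if and only if, for every $m$, the restriction of $H$ to some sequence of $m$ points contains a nonempty finite set all of whose lines have at least $q$ elements. The first half of (Q4) is a short consequence.

\begin{theorem}
$K(C_1\otimes\dots\otimes C_r)=\prod_iK(C_i)$.
\end{theorem}

\begin{proof}
Taking products of lists gives the upper bound. For the lower bound, fix $m$ and positive integers $q_i\le K(C_i)$. Take sets $W_i$ on sequences $(x_{i,t})_{t\le m}$ whose lines have at least $q_i$ elements. On the $m$ points $(x_{1,t},\dots,x_{r,t})$, the direct sum realizes $W_1\times\dots\times W_r$. Each line of this set is a product of lines, so it has at least $\prod_iq_i$ elements.
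\end{proof}

\begin{definition}
A {\em $k$-list compression scheme of size $s$} for $H$ is a map $\rho$ from sequences of at most $s$ examples to lists of width $k$, with the following property. Every nonempty finite subset $S$ of a concept of $H$ is contained in $\rho(z_1,\dots,z_t)$ for some $z_1,\dots,z_t\in S$ with $t\le s$. We denote by $\kappa(H)$ the least $k$ for which a scheme of finite size exists.
\end{definition}

Repetitions are allowed, so a bounded number of extra bits can be encoded in the length $t$. Compression behaves very differently from learning.

\begin{theorem}
\label{comp}
For all classes $C_1,\dots,C_r$,
\[
\max_i\kappa(C_i)\le\kappa(C_1\otimes\dots\otimes C_r)\le\prod_i\kappa(C_i).
\]
For all positive integers $k_1,\dots,k_r$, each of the two bounds is attained by some classes with $\kappa(C_i)=k_i$.
\end{theorem}

To attain the lower bound, we build classes in which every sample is either easy to compress or so large that the choice of two of its examples can carry a long message. One coordinate can then transmit the concepts of the other difficult coordinates.

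\subsection{Existence of the building blocks}

We need two results from combinatorics. The first is due to Anbalagan et al.\ \cite{AHLNVW}.

\begin{theorem}
\label{digraph}
For all $t_0,s\ge1$ there is a finite digraph with no directed cycle of length at most $t_0$, and in particular no loop, in which every set of at most $s$ vertices has a common in-neighbor.
\end{theorem}

The second is the Ramsey theorem for finite linearly ordered relational structures \cite{AH,NR}. We state the form obtained by applying it once for each type of tuple. Embeddings are isomorphisms onto induced substructures. Two tuples $(p_i)$ and $(p'_i)$ have the \emph{same type} if $p_i\mapsto p'_i$ is an isomorphism between the substructures they induce.

\begin{theorem}
\label{ramsey}
Let $\mathbb A$ be a finite linearly ordered structure with finitely many relations, and let $m,b\ge1$. There is a finite linearly ordered structure $\mathbb B$ of the same signature with the following property. For every coloring of $\mathbb B^m$ with $b$ colors, some embedding $e:\mathbb A\to\mathbb B$ maps tuples of the same type to tuples of the same color.
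\end{theorem}

Our blocks come from the following construction.

\begin{theorem}
\label{block}
For all $s,M\ge1$ there are a finite set $V$, a map $\chi:V\times V\to[M]$, and sets $\cl(u,v)\subset V$ containing $u$ and $v$, such that every nonempty $U\subset V$ has the following properties.
\begin{enumerate}[(i)]
\item Either $U\subset\cl(u,v)$ for some $u,v\in U$, or $\chi(U\times U)=[M]$.
\item If $|U|\le s$, then $\bigcup_{u,v\in U}\cl(u,v)\ne V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the digraph of Theorem~\ref{digraph} with $t_0=4s^2+6$, and let $V_0$ be its vertex set. For a large integer $T\ge|V_0|$, put $V=V_0\times[T^{2s^2+1}]$, with projection $\pi:V\to V_0$. Thus $|V|\le T^{2s^2+2}$. Define $\chi(v,v)=1$ and
\[
\cl(v,v)=\{w:\text{there is no arc from }\pi(w)\text{ to }\pi(v)\}.
\]
For each unordered pair $u\ne v$, choose $\chi(u,v)$ uniformly at random. Let $\cl(u,v)$ omit each vertex other than $u$ and $v$ with probability $T^{-2}$. All these choices are independent. We show that (i) and (ii) hold with probability tending to one as $T\to\infty$.

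If $|U|\le t_0$, then $\pi(U)$ induces an acyclic digraph. Some $\pi(v)$ with $v\in U$ has no in-neighbor in $\pi(U)$, and so $U\subset\cl(v,v)$.

If $t_0<|U|=t\le T$, then for each pair $u\neq v$ in $U$ the inclusion $U\subset\cl(u,v)$ fails with probability at most $1/T$. The probability that all the pairs fail for some such $U$ is at most
\[
\sum_{t>t_0}T^{(2s^2+2)t}\,T^{-t(t-1)/2}\le\sum_{t>t_0}T^{-t}\longrightarrow0 .
\]

For larger sets, the probability that some set of size $T$ misses a color is at most
\[
M\,T^{(2s^2+2)T}e^{-T(T-1)/(2M)}\longrightarrow0 .
\]
This proves (i).

Finally, let $|U|\le s$, and let $g$ be a common in-neighbor of $\pi(U)$. Each vertex of $\pi^{-1}(g)$ lies outside $U$ and outside all the $\cl(v,v)$ with $v\in U$. With probability at least $T^{-2s^2}$, independently of the other vertices, it is also omitted from all the $\cl(u,v)$ with $u\ne v$ in $U$. Hence (ii) fails with probability at most $|V|^se^{-T}$, which tends to zero.
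\end{proof}

\subsection{Proof of the compression theorem}

\begin{proof}[Proof of Theorem~\ref{comp}]
A scheme for the direct sum gives a scheme for $C_i$: fix one example in each of the other coordinates, and project the lists. Schemes for the factors give a scheme for the direct sum: concatenate the sequences, record their lengths, and take the product of the lists. This proves the two inequalities.

The upper bound is attained by $C_i=[k_i]^{\mathbb N}$. Indeed, $m$ points have $k^m$ labelings with $k$ labels. A $(k-1)$-list scheme of size $s$ covers at most $(km+1)^s(k-1)^m$ of them, which is too few for large $m$. We apply this with $k=k_i$ to each factor, and with $k=\prod_ik_i$ to the direct sum on the diagonal of $\mathbb N^r$.

\medskip
\noindent\emph{The classes attaining the lower bound.}
We construct finite blocks of concepts for $j=1,2,\dots$ in turn. Block $j$ belongs to the class $C_i$ with $i\equiv j\pmod r$, and we write $k=k_i$. Let $N_j$ be the number of concepts in all the earlier blocks. Apply Theorem~\ref{block} with
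\[
s=j,\qquad M=M_j=(1+N_j)^r .
\]
Let $\mathbb A_j$ be the set $V\times[k]$, ordered lexicographically. For $p=(v,a)$ write $\bar p=v$, and call $a$ the label of $p$. We equip $\mathbb A_j$ with the following relations, for $\mu\in[M_j]$ and $a\in[k]$:
\begin{align*}
Q_\mu(p,p')&\iff\chi(\bar p,\bar p')=\mu,\\
R_a(p,p',q)&\iff q\notin\{p,p'\},\ \ \bar q\in\cl(\bar p,\bar p'),\ \text{ and $q$ has label $a$}.
\end{align*}
Let $\mathbb B_j$ be given by Theorem~\ref{ramsey} for tuples of length $j+1$, the colors being the functions from $\bigcup_{t=0}^j[k]^t$ to subsets of $[k]$.

The common domain of our classes is the disjoint union of the $\mathbb B_j$. Block $j$ has one concept $c_e$ for each embedding $e:\mathbb A_j\to\mathbb B_j$. It is defined by $c_e(e(v,a))=a$ on the image of $e$, and everywhere else it takes a private label $*_e$. Completing partial concepts by private labels is a device from \cite{Pab1}.

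\medskip
\noindent\emph{Each factor satisfies $\kappa(C_i)\ge k_i$.}
Let $\rho$ be a list compression scheme for $C_i$. After increasing its size if necessary, we may assume that its size is the index $j$ of a block of $C_i$. Color $(x_1,\dots,x_j,x)\in\mathbb B_j^{j+1}$ by the function
\[
(a_1,\dots,a_t)\mapsto\big\{a\in[k]:(x,a)\in\rho\big((x_1,a_1),\dots,(x_t,a_t)\big)\big\},
\]
and take the embedding $e$ of Theorem~\ref{ramsey}. The set
\[
S=\{(e(v,a),a):v\in V,\ a\in[k]\}
\]
is contained in $c_e$. Hence $S\subset\Lambda=\rho((e(p_1),a_1),\dots,(e(p_t),a_t))$ for some $t\le j$ examples of $S$. Extend $p_1,\dots,p_t$ arbitrarily to $p_1,\dots,p_j\in\mathbb A_j$. By Theorem~\ref{block}(ii), some $v\in V$ lies outside all the sets $\cl(\bar p_l,\bar p_{l'})$. In particular, $v\ne\bar p_l$ for every $l$.

We claim that the tuples $(p_1,\dots,p_j,q)$ with $q=(v,a)$, $a\in[k]$, all have the same type. Every instance of a relation $R_{a'}$ with third argument $q$ is false, either because $q$ is repeated or by the choice of $v$. All the other instances of the relations, and the order, depend on $q$ only through $v$. This proves the claim.

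It follows that the set $\{a'\in[k]:(e(v,a),a')\in\Lambda\}$ does not depend on $a$. It contains $a$, because $S\subset\Lambda$. It therefore equals $[k]$, and $\kappa(C_i)\ge k_i$.

\medskip
\noindent\emph{A scheme for the direct sum.}
Consider a nonempty finite subset of a concept of the direct sum, whose $i$th factor is $c_{e_i}$ and lies in block $j_i$. If the label $*_{e_i}$ occurs in coordinate $i$, we keep one such example. It identifies the $i$th factor.

Otherwise, let $U_i$ be the set of $\bar p$ such that $e_i(p)$ occurs in coordinate $i$. Suppose that $U_i\subset\cl(u,v)$ with $u,v\in U_i$. We keep examples whose $i$th points are $x=e_i(p)$ and $x'=e_i(p')$, with $\bar p=u$ and $\bar p'=v$. They carry the labels of $x$ and $x'$. The label of any other point $x''$ occurring in coordinate $i$ is the unique $a$ such that $R_a(x,x',x'')$ holds in $\mathbb B_{j_i}$. So in this case too, a list of width one suffices for coordinate $i$.

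Call the remaining coordinates \emph{large}. If there are any, let $i$ be the large coordinate with the greatest block index $j=j_i$. The block indices are distinct, since they are distinct modulo $r$. The factors of all the other large coordinates therefore lie in earlier blocks. Together they can be described by one number $\mu\in[M_j]$, using an encoding fixed in advance.

By Theorem~\ref{block}(i), there are two examples whose $i$th points satisfy $Q_\mu$, and we keep them. From these two points the decoder reads $j$ and $\mu$, and so recovers the factors of the other large coordinates. In coordinate $i$ it outputs all of $[k_i]$.

This scheme keeps at most $2r$ examples, together with a bounded number of bits that record their roles. Its lists have width $\max_ik_i$. Applied to one coordinate alone, it also gives $\kappa(C_i)\le k_i$. Hence $\kappa(C_i)=k_i$ and $\kappa(C_1\otimes\dots\otimes C_r)=\max_ik_i$.
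\end{proof}

\section{Conclusions and Future Work}

Learning several realizable tasks together never saves more than a constant factor in the error, and it saves nothing in the list size. Apart from rigid factors, the agnostic curve of a direct sum is determined by the agnostic and realizable curves of the factors. Its uniform convergence curve is determined by their worst empirical risk minimizers. For list compression, on the other hand, many tasks can require no larger lists than the hardest one.

Several finer questions remain. We have not tried to optimize the absolute constants, and the learner of Section~\ref{single} is not computationally efficient. The classes that attain the lower bound in Theorem~\ref{comp} differ from one another and use infinitely many labels. We do not know how small $\kappa(C^r)$ can be for copies of a single class, or whether a saving is possible with finitely many labels.

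\end{document}
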